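# Mode Hunting in High Dimensions: The Sample Size Needed for a Significant Antimode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burman and Polonik separate modal regions by testing for an antimode on a line, and they design their method for moderate dimensions. We determine how far the dimension can grow for any such method. Tests must hold their level at every density on $\mathbf R^p$ that has no antimode on any line. The data come from an equal mixture of two translates of a well-conditioned log-concave density, at a distance $\Delta$ exceeding a constant. Put $R=\max\{p/\Delta^2,(p/\Delta)^{2/3},1\}$. We prove that the smallest sample size $n^*$ at which such a test can have high power satisfies $cR-\log p\le\log n^*\le CR\log^6p$. The lower bound holds even if the mixture is known in advance. In particular, two normal clusters must be $p^{1-o(1)}$ standard deviations apart before a sample of polynomial size yields a significant antimode. The upper bound is attained by a single affine invariant test with finite sample level, which needs neither candidate modes nor the shape of the clusters. It is subexponential in $p$ when the antimode is deep. We do not claim that this test can be computed efficiently.

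*Keywords:* Convex level sets, dip test, high dimension, modality, sample complexity, testing for antimodes, VC-classes.

*AMS subject classification:* Primary: 62G10, 62H15; secondary: 52A23, 62H30

## 1 Introduction

This paper asks how many observations are needed before an antimode of a $p$-dimensional density can be declared significant. Burman and Polonik (2009) regard two candidates $x,y$ as representing distinct modal regions of a density $f$ if

$$SB(u)=-\log f(ux+(1-u)y)+\min\{\log f(x),\log f(y)\}\tag{1}$$

is positive for some $u\in[0,1]$, and they test this with nearest neighbor distances. They work with the multivariate data because projections may lose information. Their theory keeps $p$ fixed, and their method is meant for moderate dimensions. It is natural to ask what "moderate" means, and whether the restriction comes from the nearest neighbors or from the question being tested.

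A minimal requirement for overall significance is that a procedure should rarely report an antimode when there is none on any line. We therefore consider

$$H_0:\quad f\in\mathcal U,\tag{2}$$

where $\mathcal U$ is the class of densities $g$ on $\mathbf R^p$ with $g(uz+(1-u)z')\ge\min\{g(z),g(z')\}$ for all $z,z'$ and $u\in[0,1]$. These are the densities with convex level sets. As alternatives we take

$$f(z)=\tfrac12\,q(z-x)+\tfrac12\,q(z-y),\qquad \Delta=\|x-y\|,\tag{3}$$

where the Hessian of $-\log q$ lies between $I$ and $\kappa I$, and $\Delta\ge8\sqrt\kappa$. The height $M=\sup_uSB(u)$ of the antimode is then of order $\Delta^2$. We show that, for every such $q$, the logarithm of the required sample size equals

$$R=R(p,\Delta)=\max\Big\{\frac p{\Delta^2},\ \Big(\frac p\Delta\Big)^{2/3},\ 1\Big\}\tag{4}$$

up to powers of $\log p$. The result has two parts.

(i) If $\log(np)\le cR$, no test of level $\alpha$ has power above $2\alpha$, even if it is tailored to $q$, $x$ and $y$. For normal clusters $p^{0.99}$ standard deviations apart, polynomially many observations are thus not enough.

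(ii) If $\log n\ge CR\log^6p$, one fixed test has power at least $1-\alpha$ against all these alternatives. For $\Delta=p^a$ with $a>0$, this sample size is $e^{o(p)}$. With high probability all pairwise distances are then at least of order $\sqrt p$, so the antimode is established although no observation has a near neighbor.

For $\Delta\le p^{1/4}$, then, a dimension is moderate if $p\lesssim M\log n$, up to logarithmic factors.

Both parts rest on the same geometry. A density in $\mathcal U$ can put almost all its mass into two distant slabs if its level sets lean alternately towards one slab and the other. By the Brunn–Minkowski inequality, it must then take very different values in the two slabs. For (i) we hide this difference by thinning the level sets with many random convex constraints. For (ii) we show that polynomials of low degree reveal the volumes of the level sets accurately enough to expose it.

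We turn to earlier work. In one dimension, statements about modes with guaranteed level go back to Hartigan and Hartigan (1985) and Donoho (1988); see also Dümbgen and Walther (2008). Our test uses the minimum distance principle of the first two papers. Genovese et al. (2016) and Eckle et al. (2018) treat multivariate modes in fixed dimension. Dunn et al. (2021) and Guo and Shah (2023) reach higher dimensions through null hypotheses that are preserved by projection, namely log-concavity and linear unimodality. The class $\mathcal U$ lacks this property, and we know of no earlier determination of the sample size for (2) in growing dimension.

The closest results concern convex sets. Eldan (2011) showed that $\exp(p^{\varepsilon})$ uniform points do not determine the volume of a convex body. His idea of making Poisson deletions that affect distant points almost independently underlies our lower bound. Related random polytopes appear in Nazarov (2003), and our random field is the max-stable process of Smith (1990). The additional task here is to build a nested family of convex sets whose mean reproduces a prescribed bimodal density. Chen et al. (2017) found that testing convexity of a set from labelled normal observations requires $\log n$ of order $\sqrt p$, up to a logarithm. Their upper bound uses the polynomial approximations of Klivans et al. (2008). De et al. (2023) distinguish a normal law from its convex truncations with $O(p)$ observations. Further credits accompany the lemmas.

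Section 2 describes the test, and Section 3 illustrates the rates. The results are stated in Section 4 and proved in Section 5, using auxiliary results collected in Section 6.

## 2 The method

Let $X_1,\dots,X_n$ be i.i.d. with empirical distribution $F_n$, and let $G$ be a standard normal vector in $\mathbf R^p$. The test has three steps.

**Step (I): Test functions.** Let $\Phi_m$ consist of the functions

$$\phi(z)=P\big(Q_1(z,G)>0,\ Q_2(z,G)>0\big),$$

where $Q_1,Q_2$ are polynomials of degree at most $m$ on $\mathbf R^{2p}$. For $m\ge2$ this class contains the indicators of open balls, of open slabs, and of intersections of a ball with a slab. It also contains

$$z\mapsto \mathbf 1_S(z)\,P\big(Q(z+\sqrt s\,G)>0\big)\tag{5}$$

for every open slab $S$, every $s>0$ and every polynomial $Q$ on $\mathbf R^p$ of degree at most $m$. Write $\|P-P'\|_m=\sup_{\phi\in\Phi_m}|\int\phi\,d(P-P')|$. We identify densities with their distributions.

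**Step (II): Distance from the null hypothesis.** Put

$$m=\Big\lfloor\frac{\log n}{2\log(2p+1)}\Big\rfloor,\qquad T_n=\inf_{g\in\mathcal U}\|F_n-g\|_m .\tag{6}$$

**Step (III): Decision.** Reject $H_0$ if

$$T_n>c_n:=5\,n^{-1/4}\sqrt{\log(n+1)}+\sqrt{\frac{\log(1/\alpha)}{2n}}.\tag{7}$$

### 2.1 Note on the degree and the geometry

The classes $\Phi_m$ and $\mathcal U$ are invariant under invertible affine maps of $z$. Hence $T_n$ is affine invariant, and the data need no standardization.

The degree $m$ plays the part of an inverse bandwidth. Up to logarithms, polynomials of degree $m$ resolve a cluster after it has been blurred with noise of variance $1/m$. We shall see that this determines the log-volumes of the relevant level sets within about $p/m$. The test succeeds when this error is smaller than the visible height of the antimode.

## 3 Illustrations

### 3.1 Two normal clusters

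Consider an equal mixture of two normal laws with a common covariance matrix and Mahalanobis distance $\Delta$. Section 4 gives the following sample sizes as $p\to\infty$.

| Separation $\Delta$ | Logarithm of the required sample size |
|---|---|
| fixed, at least $8$ | $p^{1+o(1)}$ |
| $p^a$, $0<a\le 1/4$ | $p^{1-2a+o(1)}$ |
| $p^a$, $1/4\le a<1$ | $p^{2(1-a)/3+o(1)}$ |
| at least $p/\sqrt{\log p}$ | $O(\log p)$ |

The change at $p^{1/4}$ has a heuristic explanation. Along the line through the centers, a sample explores only about $\sqrt{\log n}$ standard deviations around each cluster. The visible height of the antimode is therefore $\Delta\min\{\Delta,\sqrt{\log n}\}$. Equating this to $p/\log n$ gives (4).

### 3.2 Comparison with log-concavity

Take three parallel slabs of width 8, orthogonal to $y-x$ and centered at the two cluster means and at their midpoint. Under a log-concave density, the probability of the middle slab is at least the geometric mean of the other two. Under (3) with $\Delta\ge12$, it is below $0.14$, while the other two exceed $0.49$. Given these slabs, a bounded number of observations therefore refutes log-concavity in every dimension. For fixed $\Delta$, establishing an antimode takes exponentially many.

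## 4 Sample size results

Throughout, $p\ge2$ and $0<\alpha<1/3$. A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every $g\in\mathcal U$.

**Assumptions.**

**A1.** The density $q=e^{-\psi}$ has its mode at $0$, and $\psi$ is twice continuously differentiable with $I\preceq\nabla^2\psi\preceq\kappa I$.

**A2.** The density $f$ is given by (3), with $\Delta\ge8\sqrt\kappa$.

By affine invariance it suffices that these hold in some coordinate system. They imply $\Delta^2/8-\log2\le M\le\kappa\Delta^2/8+\log2$.

**Theorem 4.1** *There is a constant $c=c(\kappa)>0$ with the following property. Suppose that A1 and A2 hold and that $\log(np)\le cR$. Then every test of level $\alpha$ based on $n$ observations has power at most $(1+e^{-cR})\,\alpha$ at $f$.*

**Theorem 4.2** *The test (7) has level $\alpha$ for all $n$ and $p$. There is a constant $C=C(\kappa,\alpha)$ such that, under A1 and A2, its power at $f$ is at least $1-\alpha$ whenever*

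$$\log n\ge CR\log^6p.\tag{8}$$

*If $\Delta\ge40\sqrt p$, the same holds whenever $\log n\ge C\{\log p+(p/\Delta)^2\}$.*

Let $n^*(f)$ be the smallest $n$ for which some test of level $\alpha$ has power at least $1-\alpha$ at $f$. The theorems immediately give the following.

**Corollary 4.3** *Under A1 and A2,*

$$cR-\log p\le\log n^*(f)\le CR\log^6p .$$

*Let $p\to\infty$ with $\kappa$ and $\alpha$ fixed. Then $n^*(f)$ is polynomially bounded if $\Delta\ge p/(\log p)^{1/2}$. If it is polynomially bounded, then $\Delta\ge c'p/(\log p)^{3/2}$ for some $c'>0$.*

**Remarks.** (i) Theorem 4.1 applies to every null hypothesis containing $\mathcal U$. Examples are connectedness of all level sets, and the hypothesis of Burman and Polonik that $SB\le0$ on one given segment. Their limit theorems concern a fixed density in a fixed dimension and are not affected.

(ii) Theorem 4.1 remains true if the level is required only at smooth, positive members of $\mathcal U$, because these are $L^1$-dense in $\mathcal U$. To see this, approximate $g$ by a positive combination of indicators of compact convex sets $K_1\subset\dots\subset K_N$. For $M_1\ll\dots\ll M_N$, suitable sublevel sets of the convex function $\sum_jM_j\operatorname{dist}(\cdot,K_j)$ approximate the $K_j$. Mollify this function and compose it with a smooth, positive, decreasing one.

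(iii) A rejection by (7) establishes an antimode on some line. It does not name the line, and it does not show that a level set is disconnected. We leave open the power of the logarithm in (8) and the efficient computation of such a test.

## 5 Proofs of main results

We write $|K|$ for volume, $B(z,r)$ for an open ball, and $\nu(B)=\int_B\nu$. The convolution of $\nu$ with $N(0,sI)$ is $\nu_s$. Let $\mathbf e=(y-x)/\Delta$, and let $\Pi$ be the orthogonal projection onto $\mathbf e^\perp$. Unless stated otherwise, constants $c,C$ depend only on $\kappa$ and may change from line to line.

Write $\nu\in SLC(\sigma^2)$ if $\nu$ is a density and $\nu(z)e^{\|z\|^2/2\sigma^2}$ is log-concave. We use the following standard facts.

**F1.** Marginals and convolutions of log-concave functions are log-concave. If $\nu\in SLC(\sigma^2)$, then $\nu_s\in SLC(\sigma^2+s)$ (Prékopa, 1973; Brascamp and Lieb, 1976).

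**F2.** If $\nu\in SLC(\sigma^2)$, then $\operatorname{Var}_\nu\phi\le\sigma^2\int\|\nabla\phi\|^2\nu$. For 1-Lipschitz $\phi$ and $u\ge0$, also $\nu\{\phi\ge\int\phi\nu+u\}\le e^{-u^2/2\sigma^2}$ (Bakry et al., 2014).

**F3.** Every log-concave density $\nu$ satisfies the variance inequality in F2 with $\sigma^2$ replaced by an absolute multiple of $\int\|z\|^2\nu$ (Bobkov, 1999).

We also need some elementary consequences of A1. Comparison with quadratics gives $(2\pi)^{-p/2}\le q(0)\le(\kappa/2\pi)^{p/2}$, and shows that the conditional density on any line is at most $\sqrt\kappa$. Further, $\int\|z\|^2q\le\int\langle z,\nabla\psi\rangle q=p$. Finally, $-\nabla^2\log q_s\preceq\kappa I$, because $q_s(z)e^{\kappa\|z\|^2/2}$ is a mixture of log-convex functions.

**Proof of Theorem 4.1.** The hypothesis forces $R\ge(\log2)/c$, so we may assume that $R$ is large. Note that $R\le p$. Take $\bar f$, $D$ and $\delta$ from Lemma 6.1, and $L=C_0D$, $\Lambda_\omega$ and $\pi$ from Lemma 6.2. Since $L\le Cp/R$, the condition $8L\le p$ of that lemma holds.

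*A random function with convex level sets.* Let $\tau^2=3/(8L)$ and

$$Y_z(\xi)=\exp\{\tau\langle\xi,\Pi z\rangle-\tau^2\|\Pi z\|^2/2\}.$$

Let $(\zeta_k,\xi_k)$ be the points of a Poisson process on $(0,\infty)\times\mathbf R^p$ whose intensity is Lebesgue measure times $N(0,I)$. Define

$$K_\omega=\{z:\ \Lambda_\omega(z)\le p/2,\ \ \Lambda_\omega(z)Y_z(\xi_k)\le\zeta_k\text{ for all }k\},\qquad \tilde g(z)=\pi\{\omega:z\in K_\omega\}.$$

By Lemma 6.2, the sets $K_\omega$ are convex and totally ordered by inclusion, and $\tilde g\le e^{p/2}\bar f$. For any $z,z'$, one of the index sets $\{\omega:z\in K_\omega\}$ and $\{\omega:z'\in K_\omega\}$ contains the other. For each $\omega$ in the smaller one, $K_\omega$ contains the segment from $z$ to $z'$. Hence $\tilde g/Z\in\mathcal U$ whenever $Z=\int\tilde g$ is positive.

Fix $(\omega_j,z_j)$, $j\le n$, with $u_j=\Lambda_{\omega_j}(z_j)\le p/2$, and write $Y_j=Y_{z_j}(G)$. The Poisson void probability is

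$$P(z_j\in K_{\omega_j}\text{ for all }j)=\exp\{-E\max_ju_jY_j\}=\prod_{j=1}^ne^{-u_j+d_j},\tag{9}$$

where $d_1=0$ and $d_j=E\min\{u_jY_j,\max_{i<j}u_iY_i\}$. Here we used $EY_j=1$. Since $E\sqrt{Y_iY_j}=\exp\{-\tau^2\|\Pi(z_i-z_j)\|^2/8\}$, we have

$$0\le d_j\le\bar d_j:=\frac p2\min\Big\{1,\ \sum_{i<j}e^{-\tau^2\|\Pi(z_i-z_j)\|^2/8}\Big\}.$$

Integrating (9) over the $\omega_j$ and using Lemma 6.2(iii) and $\bar f\ge f$ gives

$$(1-2e^{-p/48})^n\prod_jf(z_j)\ \le\ E\prod_j\tilde g(z_j)\ \le\ \prod_j\bar f(z_j)e^{\bar d_j}.\tag{10}$$

*The power bound.* A test $\varphi$ of level $\alpha$ satisfies $\int\varphi\prod_j\tilde g(z_j)\,dz\le\alpha Z^n$ for every realization. Taking expectations, we get

$$(1-2e^{-p/48})^n\,E_f\varphi\le\alpha\,EZ^n.\tag{11}$$

Under $f$, the density of $\Pi X$ on $\mathbf e^\perp$ is at most $\sqrt{2\pi}\,(\kappa/2\pi)^{p/2}$. A ball of radius $\sqrt{c_1p}$ in $\mathbf e^\perp$ has volume at most $(4\pi ec_1)^{(p-1)/2}$. For small $c_1=c_1(\kappa)$, therefore,

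$$f\{z:\|\Pi(z-z_0)\|^2\le c_1p\}\le e^{-p}\qquad\text{for all }z_0 .$$

Integrate the right side of (10) over $z_n,z_{n-1},\dots,z_1$, in this order. At each step distinguish whether $\Pi z_j$ is within $\sqrt{c_1p}$ of some earlier $\Pi z_i$. By Lemma 6.1(c),

$$EZ^n\le(1+\delta)^n\Big[\exp\Big\{\frac{np}2e^{-c_1\tau^2p/8}\Big\}+ne^{-p/2}\Big]^n.$$

Now $\tau^2p\ge R/C$ and $\delta=\sqrt\kappa\,e^{-R/2\kappa}$. Thus (11) yields $E_f\varphi\le\alpha\exp\{C(np)^2e^{-c_2R}\}$ for some $c_2=c_2(\kappa)>0$. The assertion follows for sufficiently small $c$. □

**Proof of Theorem 4.2.** The polynomials of degree at most $m$ on $\mathbf R^{2p}$ form a space of dimension $N\le(2p+1)^m\le\sqrt n$. The sets $\{Q_1>0,Q_2>0\}$ therefore pick out at most $(n+1)^{2N}$ subsets of any $n$ points. Apply symmetrization to the pairs $(X_i,G_i)$, with independent copies $G_i$ of $G$, and then Jensen's inequality to remove the $G_i$. For the true distribution $F$ this gives

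$$E\|F_n-F\|_m\le2\sqrt{2(2N+1)\log(n+1)/n}\le5n^{-1/4}\sqrt{\log(n+1)}.$$

By the bounded differences inequality, $P(\|F_n-F\|_m>c_n)\le\alpha$. (See Devroye and Lugosi, 2001, for these tools.) This proves the assertion about the level.

For the power it suffices to show that

$$\|f-g\|_m\le\epsilon\quad\text{for some }g\in\mathcal U\tag{12}$$

is impossible for some $\epsilon>2c_n$. The inequality $\epsilon>2c_n$ holds once $\log n\ge5\log(1/\epsilon)+C(\alpha)$. We assume (12) and derive a contradiction in each of three cases. In all of them $m\ge2$. The constants $C_1$ and $p_0$ depend only on $\kappa$ and are fixed in Case 2.

*Case 1: (8) holds, and $\Delta<C_1\log p$ or $p<p_0$.* Let $r=1/(2\sqrt p)$, $v=|B(0,r)|$, $\lambda=\frac12q(0)e^{-2\kappa}$ and $\epsilon=\lambda v/5$. Then $\log(1/\epsilon)\le Cp\log p\le CR\log^3p$, so this $\epsilon$ is admissible.

Let $e_1,\dots,e_p$ be the standard basis. We have $f\ge\lambda$ on each ball of radius $r$ centered at one of the points $x\pm e_j$, $y\pm e_j$. By (12), each of these balls contains a point where $g\ge4\lambda/5$. Comparing support functions shows that the convex hull of these points contains $B(x,r)$ and $B(y,r)$. Hence $g\ge4\lambda/5$ on $B((x+y)/2,r)$. On that ball, A2 gives $f\le q(0)e^{-(\Delta/2-1)^2/2}\le\lambda/2$. This contradicts (12).

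For the other two cases, let $\bar x$ be the mean of $q(\cdot-x)$, and put $S_1=\{z:|\langle z-\bar x,\mathbf e\rangle|<4\}$ and $S_2=S_1+\Delta\mathbf e$. By F2, $f(S_i)\ge\frac12-e^{-8}$, and

$$\max\{f(S_1+b\mathbf e),\ f(S_2-b\mathbf e)\}\le e^{-(b-4)^2/2},\qquad4\le b\le\Delta/2.\tag{13}$$

*Case 2: (8) holds, $\Delta\ge C_1\log p$ and $p\ge p_0$.* Put

$$t=\frac1{C_1R\log p},\qquad\Gamma=(pt+\log p)\log p,\qquad\epsilon=e^{-R\log^2p}.$$

Constants multiplying $\Gamma$ below do not depend on $C_1$, and $p_0$ is chosen after $C_1$. For large $p$ we have $t\in[1/p,1]$. Both $\epsilon$ and $\epsilon'=e^{-(\Delta-4)^2/2}$ decrease faster than any power of $p$. By (8), $m$ exceeds any prescribed multiple of $t^{-1}\log^4p$.

With $x_1=x$ and $x_2=y$, define for $l\in\mathbf R$

$$K_{i,l}=\{g>e^{-l}\}\cap S_i\cap B(x_i,p),\qquad w_i(l)=e^{-l}|K_{i,l}|.$$

Call $l$ *heavy* for cluster $i$ if $|l|\le p^2$ and $w_i(l)\ge p^{-3}$. Let $\mathcal H_i$ be the set of these levels. We claim that

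$$q_t\big\{z:\operatorname{dist}(-\log q_t(z),\mathcal H_i)\le C\Gamma\big\}>\tfrac12,\qquad i=1,2.\tag{14}$$

To prove this, translate so that $x_i=0$ and drop the index $i$.

(a) *Every bounded convex set $K$ with $g(K)\ge p^{-3}$ contains a ball of radius $p^{-5}$.* If $K$ has minimal width $d$, then (12) applied to a slab gives $p^{-3}\le\sqrt\kappa\,d+\epsilon$. The inradius of $K$ is at least $d/(p+1)$, because $K-K\subset(p+1)(K-z_0)$ for a convex body with centroid $z_0$.

(b) *Heavy levels carry mass at least $0.45$.* Let $\mu^l$ be the uniform density on $K_l$. Then

$$g\,\mathbf 1_{S\cap B(0,p)}=\int w(l)\mu^l\,dl,\qquad w(l)\mu^l\le g\,\mathbf 1_S.\tag{15}$$

By (12), $\int w\ge0.49$ for large $p$. Levels $l>p^2$ contribute at most $e^{-p^2}(2p)^p$. Levels in $[-p^2,p^2]$ that are not heavy contribute at most $2/p$. Levels $l<-p^2$ contribute at most $g(K_{-p^2})$. This is less than $p^{-3}$, since otherwise (a) would give $\int g\ge e^{p^2}|B(0,p^{-5})|>1$.

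(c) *On a heavy level, $-\log q_t$ is close to $l$.* Let $l$ be heavy and $\mu=\mu^l$. By (5), (12) and (15),

$$p^{-3}\mu_s\{Q>0\}\le q_s\{Q>0\}+\epsilon'+\epsilon$$

for all $s>0$ and all $Q$ of degree at most $m$. Here $\epsilon'$ bounds the mass that the other cluster puts on $S$. Together with (a), this verifies the conditions of Proposition 6.6. As $\big|\log|K_l|-l\big|\le3\log p$, we obtain, with the absolute constant $A$ of that proposition,

$$\mathrm{KL}(\mu_t\|q_t)\le A\log p+2,\qquad\int|\log q_t+l|\,\mu_t\le C\Gamma.\tag{16}$$

(d) *Transfer to $q_t$.* Lemma 6.5 gives a polynomial $Q$ of degree at most $m$ such that $\mathcal E=\{|Q+\log q_t|>1\}$ satisfies $q_t(\mathcal E)\le p^{-100A}$. For every heavy $l$,

$$\mu^l_t(\mathcal E)\le\frac{\mathrm{KL}(\mu^l_t\|q_t)+\log2}{\log(1/q_t(\mathcal E))}\le0.02 .$$

By (16) and Markov's inequality, $\mu_t^l\{|Q-l|\le C\Gamma\}\ge0.96$. Let $J$ be the union of the intervals $(k,k+1]$, $k\in\mathbf Z$, that come within $C\Gamma$ of $\mathcal H$. There are at most $p^3$ of them. By (b) and (15),

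$$P_g\big(X\in S,\ Q(X+\sqrt t\,G)\in J\big)\ge0.43 .$$

Each interval corresponds to a difference of two functions (5). Hence (12) gives $\frac12q_t\{Q\in J\}\ge0.43-2p^3\epsilon-\epsilon'$. Removing $\mathcal E$ proves (14).

The two sets in (14) must intersect. So there are $l_1\in\mathcal H_1$ and $l_2\in\mathcal H_2$ with $|l_1-l_2|\le C_2\Gamma$, where $C_2=C_2(\kappa)\ge1$. By symmetry assume $l_1\ge l_2$. The function

$$V(u)=e^{-l_1}\big|\{g>e^{-l_1}\}\cap(S_1+u\mathbf e)\big|$$

is log-concave by F1. It satisfies $V(0)\ge p^{-3}$, $V(\Delta)\ge p^{-3}e^{-C_2\Gamma}$ and $V(u)\le g(S_1+u\mathbf e)$.

Fix $C_1=12C_2$ and take $b=\min\{\Delta/2,\sqrt R\log p\}$. Then $b\ge\log p$, so $b\Delta\ge C_1\log^2p$. By (4), also $b\Delta\ge p/(2R)$. Therefore

$$\Gamma=\frac p{C_1R}+\log^2p\le\frac{3b\Delta}{C_1}.$$

Log-concavity, (12) and (13) now give

$$p^{-3}e^{-b^2/4}\le p^{-3}e^{-C_2\Gamma b/\Delta}\le V(b)\le e^{-(b-4)^2/2}+e^{-b^2}.$$

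Since $b\ge\log p$, this is false for large $p$.

*Case 3: $\Delta\ge40\sqrt p$ and $\log n\ge C\{\log p+(p/\Delta)^2\}$.* Let $b=20\max\{1,p/\Delta\}\le\Delta/2$ and $\epsilon=e^{-b^2}$. By symmetry assume $\sup_{S_1}g\le\sup_{S_2}g$. Any level set $K=\{g>\lambda\}$ that meets $S_1$ then contains a point $z\in S_2$, and

$$(1-b/\Delta)(K\cap S_1)+(b/\Delta)z\subset K\cap(S_1+b\mathbf e).$$

Comparing volumes and integrating over $\lambda$ gives $g(S_1+b\mathbf e)\ge(1-b/\Delta)^pg(S_1)\ge0.45\,e^{-b^2/10}$. As $b\ge20$, this contradicts (12) and (13). □

## 6 Miscellaneous results

The first two lemmas serve Theorem 4.1. We begin by replacing the two clusters with components whose ratio is bounded.

**Lemma 6.1** *Suppose that A1 and A2 hold and $R>1$. Put $D=24\kappa^2p/R$ and $\delta=\sqrt\kappa\,e^{-R/2\kappa}$. There are functions $\psi_1,\psi_2:\mathbf R^p\to\mathbf R$ such that*

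*(a) $\psi_i(z)-\|\Pi z\|^2/4$ is convex;*

*(b) $|\psi_1-\psi_2|\le D$;*

*(c) $\bar f=e^{-\psi_1}+e^{-\psi_2}\ge f$, and on every line parallel to $\mathbf e$ the integral of $\bar f$ is at most $1+\delta$ times that of $f$.*

**Proof.** Let $\psi_1^0=\psi(\cdot-x)+\log2$ and $\psi_2^0=\psi(\cdot-y)+\log2$.

Suppose first that $R=p/\Delta^2$, and let $T=8\kappa^2\Delta^2$. Choose an odd $C^2$ function $\chi$ with $\chi(u)=u$ on $[-T,T]$, $0\le\chi'\le1$, $|\chi''|\le1/T$ and $|\chi|\le3T$. With $\ell=\psi_1^0-\psi_2^0$ and $\sigma(u)=\log(1+e^u)$, put

$$\psi_1=-\log f+\sigma(\chi(\ell)),\qquad\psi_2=-\log f+\sigma(-\chi(\ell)).$$

Then $\bar f=f$ and $\psi_1-\psi_2=\chi(\ell)$, which gives (b) and (c). Further, $\psi_1=\psi_1^0+\eta(\ell)$ with $\eta=\sigma\circ\chi-\sigma$. The function $\eta$ vanishes on $[-T,T]$, and it satisfies $-1\le\eta'\le e^{-T}$ and $\eta''\ge-2/T$. Since $\|\nabla\ell\|\le\kappa\Delta$,

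$$\nabla^2\psi_1=(1+\eta')\nabla^2\psi_1^0-\eta'\nabla^2\psi_2^0+\eta''\nabla\ell\,\nabla\ell^{\top}\succeq\Big(1-\kappa e^{-T}-\frac{2\kappa^2\Delta^2}T\Big)I\succeq\frac I2 .$$

The same holds for $\psi_2$ by symmetry.

Suppose next that $R=(p/\Delta)^{2/3}$. Put $\psi_i(z)=\inf_u\{\psi_i^0(z-u\mathbf e)+\sqrt R\,|u|\}$. Partial minimization preserves convexity, so (a) holds. The two functions are $\sqrt R$-Lipschitz in direction $\mathbf e$ and are translates of each other by $\Delta\mathbf e$. Hence $|\psi_1-\psi_2|\le\sqrt R\,\Delta=p/R$.

Clearly $\psi_i\le\psi_i^0$. On a line parallel to $\mathbf e$, let $a$ be the minimum of $\psi_i^0$. The function $\psi_i$ agrees with $\psi_i^0$ between the two points with slopes $\pm\sqrt R$, and follows the tangents outside. At these points $\psi_i^0\ge a+R/(2\kappa)$. The added mass is thus at most $2e^{-a-R/2\kappa}$, while the original mass is at least $e^{-a}\sqrt{2\pi/\kappa}$. This proves (c). □

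The next lemma is the core of the lower bound. It represents $\bar f$ as a mixture over a totally ordered family.

**Lemma 6.2** *There is an absolute constant $C_0$ with the following property. Let $\psi_1,\psi_2$ satisfy (a) and (b) above with some $D\ge1$, put $L=C_0D$, and assume $8L\le p$. Then there are positive functions $\Lambda_\omega$ and a measure $\pi$ on their index set such that*

*(i) the $\Lambda_\omega$ are totally ordered pointwise;*

*(ii) $\log\Lambda_\omega(z)-3\|\Pi z\|^2/(16L)$ is convex;*

*(iii) $(1-2e^{-p/48})\,\bar f\le\int e^{-\Lambda_\omega}\mathbf 1(\Lambda_\omega\le p/2)\,\pi(d\omega)\le\bar f$.*

**Proof.** Let $\rho(u)=u+|u|/4$ and $W=10D$. The index is $\omega=(i,s)\in\{1,2\}\times\mathbf R$. Write $s=jW+r$ with $j\in\mathbf Z$ and $0\le r<W$, and define

$$Lv_\omega=\tfrac34r-\tfrac58W\,\mathbf 1(i=2),\qquad\Lambda_\omega(z)=L\exp\{v_\omega+\rho(\psi_i(z)-s)/L\}.$$

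Part (ii) follows from (a) and $\rho(u)=\frac34u+\frac12u_+$.

Since $\rho$ is increasing and subadditive, and $\rho(D)=W/8$, we have $\Lambda_{\omega'}\le\Lambda_\omega$ whenever

$$L(v_\omega-v_{\omega'})\ge\rho(s-s')+\tfrac18W\,\mathbf 1(i\ne i').$$

This holds with equality when $s'>s$ within one block $(j,i)$. It also holds with equality from the limiting end of block $(j,1)$ to the start of block $(j,2)$, where both sides are $11W/8$. From the limiting end of $(j,2)$ to the start of $(j+1,1)$, both sides are $W/8$. So $\Lambda_\omega$ decreases in the lexicographic order of $(j,i,r)$. This proves (i).

For (iii), note that $|v_\omega|\le10/C_0$. For $|v|\le10/C_0$ put

$$\lambda_v(u)=Le^{v+\rho(u)/L},\qquad k_v(u)=\exp\{u-\lambda_v(u)+\lambda_v(0)\}.$$

We have $\lambda_v(u)-\lambda_v(0)\ge e^v\rho(u)$, so $k_v(u)\le e^{-|u|/5}$ for large $C_0$. The derivative of $k_v$ jumps by $-e^v/2$ at zero. In the sense of distributions, therefore,

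$$k_v-16k_v''=8e^v\delta_0+r_v,\qquad r_v=k_v\,\{1-16(1-\lambda_v')^2+16\lambda_v''\}\ \text{ off zero},$$

where $\delta_0$ is the point mass at zero. As $C_0\to\infty$, $r_v(u)\to0$ for each $u\neq0$, uniformly in $v$ and $D\ge1$. Also $|r_v(u)|\le Ce^{-|u|/10}$ with $C$ absolute. We may thus fix $C_0$ so that $\int\sup_v|r_v(u)|\,du\le1$ and $0.96\le e^v\le1.05$.

For each $i$, the contraction principle gives a bounded measurable solution $w_i$ of

$$8e^{v_{(i,a)}}w_i(a)+\int r_{v_{(i,s)}}(a-s)\,w_i(s)\,ds=1,\qquad a\in\mathbf R.$$

The equation shows first that $|w_i|\le1/6$, and then that $w_i>0$. The function $h(a)=\int k_{v_{(i,s)}}(a-s)w_i(s)\,ds$ is bounded and continuous, and it solves $h-16h''=1$. Hence $h\equiv1$.

On $\{i\}\times\mathbf R$ put $\pi(d\omega)=w_i(s)\exp\{\lambda_{v_\omega}(0)-s\}\,ds$. With $a=\psi_i(z)$ we get

$$e^{-\Lambda_\omega(z)}\pi(d\omega)=e^{-a}\,k_{v_\omega}(a-s)\,w_i(s)\,ds .$$

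So $\int e^{-\Lambda_\omega}d\pi=\bar f$ exactly.

It remains to bound the effect of the truncation. If $\lambda_v(u)>p/2$, then $u>0$ and $\lambda_v(u)-\lambda_v(0)\ge\max\{6u/5,\ p/4\}$. Therefore

$$k_v(u)\le\exp\{-(\lambda_v(u)-\lambda_v(0))/6\}\le e^{-u/10}e^{-p/48}.$$

Since $w_i\le1/6$, the truncation removes a fraction of at most $2e^{-p/48}$. □

The remaining results serve Theorem 4.2. The proof of the next lemma uses Appell polynomials. Bounding their variance by an iterated Poincaré inequality is a device of Li and Liu (2021).

**Lemma 6.3** *Let $\mu$ be a log-concave density, $s>0$ and $F=\log\mu_s$. Then $-I/s\preceq\nabla^2F\preceq0$, and in Hilbert–Schmidt norm*

$$\|\nabla^jF\|\le\sqrt p\,(j-1)!\,s^{-j/2},\qquad j\ge3.\tag{17}$$

*If $\int\|z\|^2\mu\le p^2$ and $1/p\le s\le p^2$, then, with an absolute constant $C$,*

$$|F(z)|+\|\nabla F(z)\|^2\le Cp^2(p^2+\|z\|^2).\tag{18}$$

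**Proof.** The function $F$ is concave by F1, and $F+\|z\|^2/2s$ is a log-Laplace transform. This gives the Hessian bounds. It also gives $\nabla^jF(z)=s^{-j/2}\mathcal K_j$ for $j\ge3$. Here $\mathcal K_j$ is the $j$-th cumulant tensor of a vector $Y$ distributed as $U/\sqrt s$ given $U+\sqrt sG=z$, where $U\sim\mu$. The law of $Y$ is in $SLC(1)$.

Let $A_j(y)$ be the $j$-th derivative at $\theta=0$ of $e^{\langle\theta,y\rangle}/Ee^{\langle\theta,Y\rangle}$. Then $EA_j(Y)=0$ for $j\ge1$. For a symmetric tensor $T$ we have $\partial_i\langle T,A_j\rangle=j\langle T(e_i,\cdot),A_{j-1}\rangle$. By F2 and induction, $E\langle T,A_j(Y)\rangle^2\le j!^2\|T\|^2$. Moreover, $E[Y_iA_{j-1}(Y)]=\mathcal K_j(e_i,\cdot)$. Taking $T=\mathcal K_j(e_i,\cdot)$, we obtain

$$\|T\|^2=\operatorname{Cov}\big(Y_i,\langle T,A_{j-1}(Y)\rangle\big)\le(j-1)!\,\|T\|.$$

Summing the squared norms over $i$ gives (17).

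By Jensen's inequality, $0\le-\frac p2\log(2\pi s)-F(z)\le(\|z\|^2+p^2)/s$. The Hessian bound implies $\|\nabla F\|^2\le(2/s)(\sup F-F)$. These two inequalities give (18). □

The next lemma is not new. Its argument appears in Appendix H of arXiv:2612.27425, which builds on Klartag and Putterman (2023) and credits Bizeul and Klartag, and Chandrasekaran et al. See also arXiv:2612.44755. We prove the form that we need.

**Lemma 6.4** *Let $\nu\in SLC(\sigma^2)$ have bounded support, let $\eta$ be bounded and measurable, and let $\theta>0$. The $L^2(\nu)$-distance of $z\mapsto E\eta(z+\sqrt\theta\,G)$ from the polynomials of degree at most $k$ is at most $(1+\theta/\sigma^2)^{-(k+1)/2}\|\eta\|_\infty$.*

**Proof.** Let $r$ be the residual of the orthogonal projection, and assume $r\neq0$. It is bounded on the support of $\nu$. Put $\nu_s=e^{-V}$, $h=(r\nu)_s/\nu_s$ and $u(s)=\int h^2\nu_s$. Then $0<u(s)\le\|r\|_{L^2(\nu)}^2$. The function $h$ and its spatial derivatives are bounded, locally uniformly in $s>0$, which justifies the integrations by parts below.

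The heat equation gives $\partial_sh=\frac12\operatorname{tr}\nabla^2h-\langle\nabla V,\nabla h\rangle$, and hence

$$u'=-\int\|\nabla h\|^2\nu_s,\qquad u''=\int\big\{\|\nabla^2h\|^2+2\langle\nabla^2V\,\nabla h,\nabla h\rangle\big\}\nu_s .$$

With $\mathcal Lh=\operatorname{tr}\nabla^2h-\langle\nabla V,\nabla h\rangle$, Bochner's identity turns the second formula into

$$u''=\int(\mathcal Lh)^2\nu_s+\int\langle\nabla^2V\,\nabla h,\nabla h\rangle\nu_s\ \ge\ \frac{u'^2}u-\frac{u'}{\sigma^2+s}.$$

The inequality uses $u'=\int h\,\mathcal Lh\,\nu_s$, the Cauchy–Schwarz inequality and F1. It says that $\log u$ is a convex function of $\log(\sigma^2+s)$.

At the point $\sqrt s\,w$, the function $h$ is the ratio of the integrals of $\exp\{\langle w,z\rangle/\sqrt s-\|z\|^2/2s\}$ against $r\nu$ and against $\nu$. Expand in $z/\sqrt s$. In the numerator all terms of degree at most $k$ vanish. So $|h(\sqrt s\,w)|\le C's^{-(k+1)/2}e^{C'\|w\|}$ for $s\ge1$, with $C'$ independent of $s$ and $w$. Thus $u(s)=O(s^{-k-1})$ as $s\to\infty$, and every slope of the convex function above is at most $-(k+1)$. It follows that $u(\theta)\le(1+\theta/\sigma^2)^{-k-1}\|r\|^2_{L^2(\nu)}$. Finally,

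$$\|r\|_{L^2(\nu)}^2=\int\eta\,(r\nu)_\theta\le\|\eta\|_\infty\sqrt{u(\theta)}.\qquad\square$$

**Lemma 6.5** *Suppose that A1 holds, and let $A\ge1$. There are constants $C_A$ and $p_A$ with the following property. Let $p\ge p_A$ and $1/p\le s\le p^2$, and let $\mu$ be a log-concave density with $\int\|z\|^2\mu\le p^2$. Then some polynomial $Q$ of degree at most $C_A(1+1/s)\log^4p$ satisfies*

$$q_s\{|\log\mu_s-Q|>1/2\}\le p^{-A}.$$

**Proof.** Let $\nu$ be $q_s$ conditioned on $B(0,p^2)$. Then $\nu\in SLC(1+s)$. By F2, the discarded mass is at most $p^{-A}/2$ for large $p$. Put $F=\log\mu_s$, $j=\lceil(A+1)\log p\rceil$ and $\theta=s/(ej)^2$.

Let $X\sim\nu$ and $Y=X+\sqrt\theta\,G$. Given $Y=y$, the law of $X$ is in $SLC(\theta)$. Let $P_y(z)=\sum_{|\beta|<j}d_\beta(y)z^\beta/\beta!$ be the polynomial for which all derivatives of $F-P_y$ of order less than $j$ have conditional mean zero. Applying F2 $j$ times, and then (17), gives

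$$E\big[(F(X)-P_Y(X))^2\big]\le\theta^jp\,j!^2s^{-j}\le p^{-2A-1}.\tag{19}$$

The coefficients solve the triangular system

$$d_\beta(y)=E[\partial^\beta F(X)\mid y]-\sum_{\gamma\ne0}d_{\beta+\gamma}(y)\,E[X^\gamma\mid y]/\gamma! .$$

By Lemma 6.3, the derivatives occurring here are bounded on $B(0,p^2)$ by some $M_0\le p^{Cj}$. We have $\sum_{\gamma\neq0}(4p)^{-|\gamma|}/\gamma!=e^{1/4}-1<1/2$. Downward induction on $|\beta|$ therefore gives $|d_\beta|\le M_0(4p^3)^{j-|\beta|}\le p^{Cj}$.

By (19) and Jensen's inequality, $F$ is within $p^{-A-1/2}$ in $L^2(\nu)$ of

$$E[P_Y(X)\mid X=z]=\sum_{|\beta|<j}\frac{z^\beta}{\beta!}\,E\,d_\beta(z+\sqrt\theta\,G).$$

Replace each expectation by the polynomial of degree $k$ from Lemma 6.4. The additional error is at most $p^{Cj}\{1+\theta/(1+s)\}^{-k/2}$. This is at most $p^{-A-1/2}$ for some $k\le C_A(1+1/s)\log^4p$. The resulting polynomial has degree at most $k+j$, and Chebyshev's inequality completes the proof. □

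The last result is the core of the upper bound. It shows that polynomial sets control the volume of a convex body.

**Proposition 6.6** *Suppose that A1 holds. There are an absolute constant $A$ and constants $C,p_1$ depending only on $\kappa$ with the following property. Let $p\ge p_1$, $1/p\le t\le1$ and $m\ge Ct^{-1}\log^4p$. Let $\mu$ be the uniform density on a convex set $K\subset B(0,p)$ that contains a ball of radius $p^{-5}$. Suppose that*

$$\mu_s\{Q>0\}\le p^3\big(q_s\{Q>0\}+p^{-A}\big)\tag{20}$$

*for all $s>0$ and all polynomials $Q$ of degree at most $m$. Then, with $\Gamma=(pt+\log p)\log p$,*

$$\mathrm{KL}(\mu_t\|q_t)\le A\log p+2\qquad\text{and}\qquad\int\big|\log q_t+\log|K|\big|\,\mu_t\le C\Gamma .$$

**Proof.** *The divergence.* Put $a=A\log p$. For $s\in[t,p^2]$ let $h=\log(\mu_s/q_s)$ and $d(s)=\int h\,\mu_s$. By (18), $d$ is continuous. Joint convexity of the divergence gives $d(p^2)\le E\|U-U'\|^2/(2p^2)\le2$, where $U\sim\mu$ and $U'\sim q$. It therefore suffices to show that

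$$d(s)\le a+3\quad\text{implies}\quad d(s)\le a+2.\tag{21}$$

By (18) and F3, there is an absolute constant $c_0$ such that $\int h^2\mu_s$, $\int\|\nabla h\|^4\mu_s$ and the Poincaré constant of $\mu_s$ are all at most $p^{c_0}$.

Apply Lemma 6.5 to $\mu$ and to $q$. This gives a polynomial $Q$ of degree at most $m$ such that $\mathcal E=\{|h-Q|>1\}$ has $q_s(\mathcal E)\le2p^{-6A}$. Since $\int e^hq_s=1$, we get $q_s\{Q>a-1\}\le e^{2-a}+2p^{-6A}$. The set $\mathcal W=\{a<h\le5a\}$ is covered by $\{Q>a-1\}$ and $\mathcal E\cap\{h\le5a\}$. By (20), for large $p$,

$$\mu_s(\mathcal W)\le p^3(e^2+3)p^{-A}+2e^{5a}p^{-6A}\le p^{4-A}.\tag{22}$$

Assume $d(s)\le a+3$. As $\mu_s\{h<-u\}\le e^{-u}$, we have $\int h_+\mu_s\le a+4$, so $\mu_s\{h>5a\}\le1/4$. With (22) this gives $\mu_s\{h\le a\}\ge1/2$. The function $\phi=\min\{1,(h-a)_+\}$ has gradient zero almost everywhere off $\mathcal W$. The Poincaré and Cauchy–Schwarz inequalities yield

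$$\tfrac12\,\mu_s\{h\ge a+1\}\le\operatorname{Var}_{\mu_s}\phi\le p^{c_0}\big(p^{c_0+4-A}\big)^{1/2}.$$

Fix $A=5c_0+6$. Then $\mu_s\{h\ge a+1\}\le p^{-c_0}$. Another application of the Cauchy–Schwarz inequality gives $d(s)\le a+2$. This proves (21) and the first assertion.

*The volume.* Let $H(s)=-\int\mu_s\log\mu_s$ and $\psi_t=-\log q_t$. By Gibbs' inequality and $\nabla^2\psi_t\preceq\kappa I$,

$$H(2t)\le\int\psi_t\,\mu_{2t}\le\int\psi_t\,\mu_t+\frac{\kappa pt}2=H(t)+d(t)+\frac{\kappa pt}2.\tag{23}$$

Put $N_s=-\nabla^2\log\mu_s$. The entropy identities for the heat flow (see Villani, 2000) read

$$H'(s)=\tfrac12\int\operatorname{tr}(N_s)\,\mu_s,\qquad H''(s)=-\tfrac12\int\operatorname{tr}(N_s^2)\,\mu_s.$$

Since $0\preceq N_s\preceq I/s$, they give $(sH')'\ge0$. So $H$ is convex in $\log s$. With $t_0=p^{-14}$, (23) implies

$$H(t)-H(t_0)\le\log_2(t/t_0)\,\{H(2t)-H(t)\}\le C\Gamma.\tag{24}$$

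Let $\|\cdot\|_K$ be the gauge of $K$ about the center of its inscribed ball. It is $p^5$-Lipschitz. The function $\exp\{-2p(\|z\|_K-1)_+\}$ has integral $|K|\int_0^\infty e^{-u}(1+u/2p)^p\,du\le2|K|$. Gibbs' inequality therefore gives

$$H(t_0)\le\log(2|K|)+2p^6\sqrt{t_0p}\le\log|K|+2 .$$

Together with (24), this shows that

$$\int(\psi_t-\log|K|)\,\mu_t=H(t)+d(t)-\log|K|\le C\Gamma.$$

Finally, $\mu_t\le1/|K|$ and $|\{\psi_t\le v\}|\le e^v$ for every $v$. Hence $\mu_t\{\psi_t\le\log|K|-u\}\le e^{-u}$, and the negative part of $\psi_t-\log|K|$ has mean at most one. The second assertion follows. □

## 7 References

Bakry, D., Gentil, I. and Ledoux, M. (2014): *Analysis and Geometry of Markov Diffusion Operators.* Springer, Cham

Bobkov, S.G. (1999): Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921

Brascamp, H.J. and Lieb, E.H. (1976): On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389

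Burman, P. and Polonik, W. (2009): Multivariate mode hunting: data analytic tools with measures of significance. *J. Multivariate Anal.* **100** 1198–1218

Chen, X., Freilich, A., Servedio, R.A. and Sun, T. (2017): Sample-based high-dimensional convexity testing. arXiv:1706.09362

De, A., Nadimpalli, S. and Servedio, R.A. (2023): Testing convex truncation. arXiv:2305.03146

Devroye, L. and Lugosi, G. (2001): *Combinatorial Methods in Density Estimation.* Springer, New York

Donoho, D.L. (1988): One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420

Dümbgen, L. and Walther, G. (2008): Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785

Dunn, R., Gangrade, A., Wasserman, L. and Ramdas, A. (2021): Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254

Eckle, K., Bissantz, N., Dette, H., Proksch, K. and Einecke, S. (2018): Multiscale inference for a multivariate density with applications to X-ray astronomy. *Ann. Inst. Statist. Math.* **70** 647–689

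Eldan, R. (2011): A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* **46** 29–47

*Gaussian-rate polynomial approximation for strongly log-concave measures.* Preprint, arXiv:2612.44755

Genovese, C.R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2016): Non-parametric inference for density modes. *J. Roy. Statist. Soc. Ser. B* **78** 99–126

Guo, F.R. and Shah, R.D. (2023): Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739

Hartigan, J.A. and Hartigan, P.M. (1985): The dip test of unimodality. *Ann. Statist.* **13** 70–84

Klartag, B. and Putterman, E. (2023): Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.* **32** 939–967

Klivans, A., O'Donnell, R. and Servedio, R.A. (2008): Learning geometric concepts via Gaussian surface area. *Proc. 49th IEEE Symp. Foundations of Computer Science* 541–550

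*Learning a distribution can be exponentially easier than learning its score.* Preprint, arXiv:2612.27425

Li, J. and Liu, A. (2021): Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706

Nazarov, F. (2003): On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* **1807** 169–187

Prékopa, A. (1973): On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343

Smith, R.L. (1990): Max-stable processes and spatial extremes. Manuscript, University of Surrey

Villani, C. (2000): A short proof of the "concavity of entropy power". *IEEE Trans. Inform. Theory* **46** 1695–1696
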